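\documentclass[twoside]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{Stationary Error of Semi-Amortized Inference from Two Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-amortized Bayesian inference runs a Gibbs sampler in which some full conditionals are replaced by learned approximations. Stevenson, B{\"u}rkner, Heathcote, and Radev showed that these approximations can have arbitrarily small posterior-averaged KL error while the sampler converges to a distribution nearly singular to the posterior. Their proof derives the transition probabilities of a perturbed chain, expands them asymptotically, and solves for a stationary probability. We give a proof that needs none of these steps. We place the same three numbers in two $2\times2$ tables with proportional rows. The first table is the posterior, and the approximate sampler is an exact Gibbs sampler for the second, so both errors can be read from the entries. In this example, a single sweep of the exact sampler comes arbitrarily close to the posterior from every starting point. We also derive their finite-sweep bound from an inequality for one update, without distributions on paths.
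\end{abstract}

\section{INTRODUCTION}

Gibbs sampling reduces posterior inference to repeated draws from full conditional distributions. When some of these are intractable, they can be learned from simulations \citep{rodrigues2020}. The \emph{semi-amortized} Bayesian inference (SABI) method of \citet{stevenson2026} does this with reusable neural estimators, whose draws enter the chain without correction.

However, a conditional that is accurate on average can still lead the chain astray. \citet{stevenson2026} prove two propositions about this. The first bounds the error after finitely many sweeps by the posterior-averaged error of the conditionals. The second, which we regard as their main theoretical result, shows that the same quantity gives no control at stationarity. To prove it, they choose a learned conditional and then work out where the resulting chain settles.

We instead choose the stationary distribution first. Rescaling the rows of a joint probability table leaves the conditional distribution within each row unchanged. If the other conditional is taken from the rescaled table, the approximate sampler is therefore an ordinary Gibbs sampler for that table. This is the familiar case of \emph{compatible} conditionals \citep{arnold1989,rendsburg2022}. Our contribution is a three-point posterior for which the rescaling moves almost all the mass but alters the conditional only in a column of small probability.

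We prove both propositions in full. The proof of the main result uses no outside theorem. It also recovers, with a better constant, the observation in the original proof that the exact sampler can mix rapidly.

\section{SEMI-AMORTIZED SAMPLING}
\label{sec:setting}

Fix the data $y$, and let $\Pi$ be the posterior of $u=(\theta_1,\ldots,\theta_N,\vartheta_1,\ldots,\vartheta_M)$ on a product of standard Borel spaces. Write $u_{-i}$ for all blocks except $\theta_i$, and $p_i(\cdot\mid u_{-i})$ for the full conditional of $\theta_i$. Its learned approximation is a probability kernel $q_i(\cdot\mid u_{-i})$. Data, fixed inputs, and summary networks are absorbed into this notation.

A \emph{sweep} of the approximate sampler redraws $\theta_1,\ldots,\theta_N$ in turn from $q_1,\ldots,q_N$. It then updates each $\vartheta_j$ by a \emph{conventional} step, meaning a kernel that fixes the other blocks and preserves the full conditional of $\vartheta_j$. We call the sweep kernel $\widetilde P$. Using $p_i$ in place of every $q_i$ gives the exact sweep kernel $P$.

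Following \citet{stevenson2026}, we measure conditional error by
\begin{equation}
D_y=\sum_{i=1}^N d_i,
\qquad
d_i=\E_\Pi\bigl[\KL\{p_i(\cdot\mid u_{-i})\,\|\,q_i(\cdot\mid u_{-i})\}\bigr].
\end{equation}
Logarithms are natural, and $\|\nu-\nu'\|_{\TV}=\sup_A|\nu(A)-\nu'(A)|$.

\section{ACCURACY OF THE SAMPLER}
\label{sec:accuracy}

We recall why exact updates are stationary and then state the two results, numbered as in \citet{stevenson2026}. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Invariance Under Exact Updates}
\label{sec:invariance}

A joint distribution is determined by the conditional of one block and the marginal of the others. Redrawing that block from its conditional changes neither, and the same is true of a conventional step. Hence every update in $P$ preserves $\Pi$. The argument applies to the Gibbs sampler of any joint distribution, whether or not it is the intended posterior.

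\subsection{Error After Finitely Many Sweeps}

\begin{proposition}[Finite-sweep bound]
\label{prop:finite}
For any initial distribution $\nu$ and integer $t\ge1$,
\begin{equation}
\KL(\Pi\,\|\,\nu\widetilde P^t)\le\KL(\Pi\,\|\,\nu)+tD_y.
\label{eq:finite}
\end{equation}
In particular, $\KL(\Pi\,\|\,\Pi\widetilde P^t)\le tD_y$ and $\|\Pi-\Pi\widetilde P^t\|_{\TV}\le\min\{1,\sqrt{tD_y/2}\}$.
\end{proposition}

The original statement is the case $\nu=\Pi$. Allowing any $\nu$ reduces the proof to a single update: a learned update of $\theta_i$ raises the divergence by at most $d_i$, and a conventional step cannot raise it (Appendix~\ref{app:finite}).

\subsection{Error at Stationarity}

The bound~\eqref{eq:finite} deteriorates as $t$ grows. The main result shows that accuracy can indeed be lost almost completely in the limit.

\begin{proposition}[Small conditional error, large stationary error]
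\label{prop:stationary}
Let $\delta>0$. One can choose a posterior $\Pi$ for two binary blocks $(\theta,\vartheta)$ and a learned conditional $q(\theta\mid\vartheta)$, with $\vartheta$ drawn from its exact conditional, so that the following holds. The kernels $P$ and $\widetilde P$ have unique stationary distributions $\Pi$ and $\widetilde\Pi$, the chains converge to them from every initial distribution, and
\begin{equation}
D_y<\delta,\qquad \|\widetilde\Pi-\Pi\|_{\TV}>1-\delta.
\label{eq:main}
\end{equation}
Moreover, $\|\nu P-\nu'P\|_{\TV}\le\min\{\delta,1/2\}\,\|\nu-\nu'\|_{\TV}$ for all distributions $\nu,\nu'$.
\end{proposition}

The posterior gives the states $(0,0)$, $(0,1)$, and $(1,1)$ weights $n^2$, $n$, and $1$, for a large $n$. The stationary distribution gives them weights $n$, $1$, and $n^2$. These two distributions concentrate on opposite states, yet their full conditionals differ only at the conditioning value $\vartheta=1$, which has posterior probability below $1/n$ (Appendix~\ref{app:stationary}).

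The empty state $(1,0)$ is what keeps the argument short. It makes $\vartheta=0$ determine $\theta$, so that reweighting $\theta$ causes no error at the common conditioning value. The conclusion does not depend on this zero, and it persists when all four states have positive probability (Appendix~\ref{app:positive}).

\section{RELATED WORK}

\paragraph{Compatible conditionals.}
\citet{arnold1989} study when two families of conditionals come from one joint distribution. \citet[Section~3.2]{rendsburg2022} alternate draws from a likelihood and an approximate posterior. They note that if the approximation is the exact posterior under another prior, then that prior is stationary for the chain. Our stationarity argument is this observation, with $\vartheta$ in the role of the data. They use it to diagnose a given approximation, whereas we use it to design one.

\paragraph{Perturbations that are small on average.}
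It is known that rare states can govern the long-run behavior of a perturbed chain. \citet{gaitonde2025} average transition errors under the original stationary distribution and point out that one corrupted state can be made absorbing. \citet[Proposition~17]{xu2026} gives irreducible two-state kernels that are arbitrarily close on average under a design distribution, while their stationary distributions are at least $1/4$ apart. These statements concern general kernels and total variation error. Proposition~\ref{prop:stationary} requires small KL error and a Gibbs sampler with one update left exact.

\paragraph{KL analysis of approximate block updates.}
\citet[Theorem~3.2]{lin2026} bound the stationary error of random-scan samplers under a block factorization assumption. Their conditional errors are averaged under the approximate stationary distribution. Their proof applies the KL chain rule to a single block update. Our proof of Proposition~\ref{prop:finite} uses the same standard step with the arguments of the divergence reversed.

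\paragraph{The original proofs.}
Both propositions are due to \citet{stevenson2026}, whose proofs are the only earlier ones we know. We retain their use of two binary blocks and their idea of confining the error to a rare conditioning value that traps the chain. Their learned conditional is incompatible with the exact conditional of $\vartheta$. They therefore pass to the marginal chain of $\vartheta$, compute and expand its two transition probabilities, and solve for its stationary distribution. Separate arguments give convergence and a contraction factor of $1/2$ for $P$. In our proof the stationary distribution is part of the definition, and one observation gives both convergence and contraction. For Proposition~\ref{prop:finite} the saving is smaller: we use the same three information-theoretic facts but avoid the path distributions.

\section{DISCUSSION}

The gap between average conditional accuracy and stationary accuracy can be verified by comparing two tables. The example also shows that the gap remains when the conditionals are perfectly compatible and the exact sampler produces almost independent draws. A check of compatibility alone would therefore not detect it.

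Three support points are the fewest possible when neither block is constant under $\Pi$. With only two, the points would differ in both coordinates, and the exact sampler could not move between them.

\paragraph{Limitations}
Like the original example, ours is a worst case with a hand-picked $q$. It does not indicate how often trained networks create such traps.

\appendix
\section{PROOFS AND A SUPPLEMENTARY CONSTRUCTION}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:finite}}
\label{app:finite}

We use three textbook facts, valid with values in $[0,\infty]$ for distributions $\mu,\nu$ and probability kernels $K,L$ on standard Borel spaces \citep[Chapters~2 and~7]{polyanskiy2025}. Here $\mu\otimes K$ is the joint distribution with marginal $\mu$ and conditional $K$.
\begin{align*}
\KL(\mu\otimes K\,\|\,\nu\otimes L)
 &=\KL(\mu\,\|\,\nu)+\E_{z\sim\mu}\KL\{K(z,\cdot)\,\|\,L(z,\cdot)\}
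 &&\text{(chain rule)},\\
\KL(\mu K\,\|\,\nu K)&\le\KL(\mu\,\|\,\nu)
 &&\text{(data processing)},\\
2\|\mu-\nu\|_{\TV}^2&\le\KL(\mu\,\|\,\nu)
 &&\text{(Pinsker)}.
\end{align*}

\begin{proof}
A learned update of $\theta_i$ sends any distribution $\nu$ to $\nu_{-i}\otimes q_i$, where $\nu_{-i}$ is the marginal of $u_{-i}$. Since $\Pi=\Pi_{-i}\otimes p_i$, the chain rule and data processing give
\[
\KL(\Pi\,\|\,\nu_{-i}\otimes q_i)
=\KL(\Pi_{-i}\,\|\,\nu_{-i})+d_i
\le\KL(\Pi\,\|\,\nu)+d_i.
\]
A conventional step $K$ has $\Pi K=\Pi$, so $\KL(\Pi\,\|\,\nu K)\le\KL(\Pi\,\|\,\nu)$ by data processing. Applying these bounds successively through $t$ sweeps proves~\eqref{eq:finite}. For the remaining claims, take $\nu=\Pi$ and use Pinsker's inequality and $\|\cdot\|_{\TV}\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stationary}}
\label{app:stationary}

Every distribution $\Pi$ on a finite set is a posterior: take a uniform prior and observe a success in a Bernoulli trial with success probability $\Pi(u)$. We may therefore specify $\Pi$ directly.

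\begin{proof}
Let $n\ge2$ and $Z=n^2+n+1$. With rows indexed by $\theta=0,1$ and columns by $\vartheta=0,1$, define
\begin{equation}
\Pi=\frac1Z\begin{pmatrix}n^2&n\\0&1\end{pmatrix},
\qquad
\widetilde\Pi=\frac1Z\begin{pmatrix}n&1\\0&n^2\end{pmatrix},
\qquad
q(\theta\mid\vartheta)=\widetilde\Pi(\theta\mid\vartheta).
\label{eq:tables}
\end{equation}
No row or column vanishes, so all conditionals are defined.

\emph{Stationarity.} Corresponding rows are proportional, so $\Pi(\vartheta\mid\theta)=\widetilde\Pi(\vartheta\mid\theta)$. Thus $\widetilde P$ is the Gibbs sampler of $\widetilde\Pi$, just as $P$ is that of $\Pi$, and each preserves its table (Section~\ref{sec:invariance}).

\emph{Errors.} At $\vartheta=0$, the exact and learned conditionals both put all mass on $\theta=0$. The value $\vartheta=1$ has posterior probability $(n+1)/Z<1/n$. There $q$ gives each outcome probability at least $1/(n^2+1)$, so the KL error is at most $\log(n^2+1)$. Hence
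\begin{equation}
D_y\le\frac{\log(n^2+1)}{n},
\qquad
\|\widetilde\Pi-\Pi\|_{\TV}\ge\widetilde\Pi(1,1)-\Pi(1,1)=\frac{n^2-1}{n^2+n+1}.
\label{eq:errors}
\end{equation}

\emph{Convergence.} We use Doeblin's argument. From any state, a sweep draws $\theta=0$ with probability at least $\alpha$, where $\alpha=n/(n+1)$ for $P$ and $\alpha=1/(n^2+1)$ for $\widetilde P$. Given this draw, the new state has distribution $\rho=\Pi(\cdot\mid\theta=0)$. Each sweep kernel therefore has the form $\alpha\rho+(1-\alpha)R$ for a probability kernel $R$, and so contracts total variation by the factor $1-\alpha<1$. Each chain thus converges to its table from every initial distribution, which also gives uniqueness. For $P$ the factor is $1/(n+1)$.

As $n\to\infty$, this factor and the first bound in~\eqref{eq:errors} tend to $0$, and the second bound tends to $1$. Any sufficiently large $n$ proves the proposition.
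\end{proof}

\subsection{A version with full support}
\label{app:positive}

The example of \citet{stevenson2026} has strictly positive transition probabilities, although their proposition does not require this. To obtain the same property, fix an $n$ as above. Replace the zeros in~\eqref{eq:tables} by $s$ in the first table and $n^2s$ in the second, where $0<s\le1$. Renormalize both tables, and again let $q(\theta\mid\vartheta)=\widetilde\Pi(\theta\mid\vartheta)$.

The rows remain proportional, so the two tables remain stationary. Both sweep kernels are now strictly positive, and the convergence argument applies. For $P$ we can keep $\alpha=n/(n+1)$, because $n^2/(n^2+s)\ge n/(n+1)$. The new state contributes
\[
\frac{s}{Z+s}\log\frac{n+n^2s}{n^2(n^2+s)}
\]
to $D_y$, which tends to $0$ as $s\to0$. The other three terms of $D_y$ and the distance $\|\widetilde\Pi-\Pi\|_{\TV}$ are continuous at $s=0$. The strict inequalities~\eqref{eq:main} therefore hold for all sufficiently small $s>0$.

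\end{document}
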